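# Self-Correction of BFGS Updating under Gaussian Noise: A Critical Batch Size and a Water-Filling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-memory BFGS matrices are analyzed in dimension $d\ge3$ when each stochastic gradient is drawn after the current matrix is formed and lies along a Gaussian vector with covariance $\Sigma$. For any curvature pairs satisfying the usual bounds, three eigenvalues of the Hessian approximation grow at most logarithmically, and three is the best possible number.

The remaining eigenvalues are governed by the size $b$ of the independent batch used to measure curvature. Consider Gaussian least squares with Hessian $A$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $A^{-1}\Sigma$. The matrices are uniformly well conditioned in most iterations if $b-1>\sum_{i\ge1}(\sigma_i/\sigma_d-1)$. Almost surely, they diverge linearly if $b+1<\sum_{i\ge3}(\sigma_i/\sigma_d-1)$. The growth rates obey a water-filling law, which is exact for $b=1$ and holds as two-sided bounds otherwise.

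For quadratic objectives, a randomized directional gradient, and normalized $\mathcal O(1/k)$ stepsizes, the same thresholds separate almost sure convergence from almost sure failure for almost every starting point. A weaker separation is proved for additive Gaussian noise.

## 1. Introduction

A BFGS update discards the curvature stored along the latest step and inserts a new measurement. In deterministic optimization these operations keep each other in check. If the curvature pairs obey two simple bounds, then any prescribed fraction of the steps are good descent directions (Byrd & Nocedal, 1989). Curtis (2016) proposed this *self-correcting property* as the basis for stochastic quasi-Newton methods. However, the property controls the scaling matrix only along the sampled gradient, whereas progress depends on its action on the true gradient. The convergence theory in that paper therefore assumes that the expected step gives sufficient descent.

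Other analyses avoid this difficulty in various ways. Eigenvalue bounds can be enforced by regularization (Mokhtari & Ribeiro, 2014) or by limited memory (Mokhtari & Ribeiro, 2015; Byrd et al., 2016; Moritz et al., 2016). For a Bayesian variant of the update, Carlon et al. (2025) give bounds over a finite number of iterations. With bounded errors, Xie et al. (2020) use self-correction to prove convergence to a neighborhood of the solution. Randomized BFGS updates converge when the Hessian is applied exactly (Gower & Richtárik, 2017; Kovalev et al., 2020). These results do not say when the plain update, used with sampled curvature since Schraudolph et al. (2007), corrects itself under persistent noise, or what it does otherwise.

### 1.1. Contributions

This paper addresses both questions for gradients with Gaussian or nearly Gaussian directions.

- Whatever the current matrix, the curvature discarded by an update is on average a multiple of the noise covariance, less a term worth exactly two dimensions (Lemma 4). The update cannot concentrate its correction on a direction that needs it.
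- Self-correction survives in three dimensions for arbitrary admissible pairs, and in general in no more (Theorem 5).
- An explicit batch size separates stability of the whole matrix from linear divergence (Theorem 6). For isotropic curvature sampling, the two bounds on it differ by two terms of a $d$-term sum and an additive 2. For a single sample the criterion is exact, apart from the case of equality.
- For isotropic sampling, the directions that are lost and their rates of loss follow a water-filling law (Theorem 7).
- On quadratic problems, the transition carries over to the iterates (Theorem 8).

The proofs use several classical ideas: Gaussian integration by parts (Stein, 1981), exponential drift bounds (Hajek, 1982), the monotonicity of reflection in a convex set (Tanaka, 1979), and fluid limits of queues (Dai, 1995).

## 2. Fundamentals

Let $d\ge3$ and $H_1\succ0$. With $M_k:=H_k^{-1}$, a stochastic gradient $g_k\neq0$, and a stepsize $\alpha_k>0$, the iteration is $s_k=-\alpha_kM_kg_k$ and $w_{k+1}=w_k+s_k$. Given $v_k$ with $s_k^Tv_k>0$, the BFGS update reads

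$$H_{k+1}=H_k-D_k+R_k,\qquad D_k:=\frac{g_kg_k^T}{g_k^TM_kg_k},\qquad R_k:=\frac{v_kv_k^T}{s_k^Tv_k}.\tag{1}$$

Let $\mathbb E_k$ denote expectation given the history before $g_k$ is drawn. This history determines $w_k$ and $H_k$.

**Assumption 1.** *Let $z\sim N(0,\Sigma)$ with $\Sigma\succ0$. Given the history, the line spanned by $g_k$ has a density with respect to the law of the line spanned by $z$. This density takes values in $[1/\omega_k,\omega_k]$, where $\omega_k$ is determined by the history and is at most a constant $\omega$.*

Two estimators of $\nabla f(w_k)$ will serve as examples. With independent $z_k\sim N(0,\Sigma)$ and $\xi_k\sim N(0,1)$, they are

$$\text{(G1)}\quad g_k=\big(z_k^T\Sigma^{-1}\nabla f(w_k)+\xi_k\big)z_k,\qquad\qquad\text{(G2)}\quad g_k=\nabla f(w_k)+z_k.$$

Both are unbiased and have covariance $\Sigma$ at a stationary point. The first is a noisy randomized directional derivative (cf. Nesterov & Spokoiny, 2017), and has $\omega=1$ at every point. For the second, $\omega_k=1+\mathcal O(\|\nabla f(w_k)\|_2)$ while the gradient is bounded, as one sees by averaging the Gaussian likelihood ratio along each line.

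**Assumption 2.** *For some $\delta_0>0$, the quantities $\mathbb E_k[\exp(\delta_0\|v_k\|_2^2/s_k^Tv_k)]$ and $\mathbb E_k[(\|s_k\|_2^2/s_k^Tv_k)^{\delta_0}]$ are bounded by a constant.*

This is weaker than the bounds of Byrd & Nocedal (1989), which Curtis (2016) enforces by damping:

$$\eta\le\frac{s_k^Tv_k}{\|s_k\|_2^2}\quad\text{and}\quad\frac{\|v_k\|_2^2}{s_k^Tv_k}\le\theta,\qquad\text{with }\eta,\theta>0.\tag{2}$$

The last assumption measures the noise in the pairs relative to a Hessian $A\succ0$.

**Assumption 3.** *With $S_k:=\mathbb E_k[As_ks_k^TA/s_k^TAs_k]$, there are constants $0\le\nu_-\le\nu_+\le1$ such that*
$$\nu_-(A-S_k)\preceq\mathbb E_k[R_k]-S_k\preceq\nu_+(A-S_k).$$

The sampling is called *isotropic with batch size $b$* if $\nu_-=\nu_+=1/b$. The following examples are isotropic. In each, $v_k=\hat A_ks_k$, where the $\hat A_k$ are i.i.d. and independent of the gradient noise.

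- **(P1)** $\hat A_k=\frac1b\sum_{j=1}^bx_jx_j^T$ with independent $x_j\sim N(0,A)$. This is Gaussian least squares. For $A=I$ and a unit step, $a=s_k^Tv_k$ has law $\chi_b^2/b$. Given $a$, the orthogonal part of $v_k$ is $N(0,(a/b)I_{d-1})$. Assumptions 2 and 3 follow.
- **(P2)** $\hat A_k=xx^T$, for any distribution with $\mathbb E[xx^T]=A$ that satisfies Assumption 2 uniformly over all steps. Here $R_k=xx^T$, so $b=1$.
- **(P3)** $\hat A_k=A^{1/2}O\Lambda O^TA^{1/2}$, where $O$ is a uniformly random orthogonal matrix and $\Lambda\ne I$ is positive definite with trace $d$. The bounds (2) hold, and symmetry gives isotropy with some real $b>1$.

Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the eigenvalues of $A^{-1}\Sigma$. The update and the assumptions are preserved by linear changes of variables, up to the constants in Assumption 2. One may therefore use *normalized coordinates*, in which $A=I$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$.

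## 3. Self-Correcting Properties under Noise

The analysis rests on the following description of what an update discards.

**Lemma 4.** *Let $M\succ0$, $z\sim N(0,\Sigma)$, and $c:=\mathbb E[1/z^TMz]$. Then*
$$\mathbb E\left[\frac{zz^T}{z^TMz}\right]=c\Sigma-W,\qquad\text{where}\quad0\preceq W\preceq c\Sigma\quad\text{and}\quad\operatorname{tr}(\Sigma^{-1}W)=2c.$$
*In normalized coordinates, $\operatorname{tr}W\le c(\sigma_1+\sigma_2)$.*

Sampling error adds curvature at rate $1/b$ in every normalized direction. By Lemma 4, direction $i$ loses curvature at rate at most $c\sigma_i$, however much has accumulated there. The directions at risk are thus those with the *least* gradient noise. A few directions are always protected, because $c$ is infinite when $M$ has rank two or less.

**Theorem 5.** *Under Assumptions 1 and 2, the third smallest eigenvalue of $H_k$ is $\mathcal O(\ln k)$ almost surely.*

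The next theorem concerns the whole matrix.

**Theorem 6.** *Suppose that Assumptions 1–3 hold.*

*(a) Almost surely, as $K\to\infty$,*
$$H_K\succeq K\left(\nu_-A-\frac{\omega^2(1+(d-1)\nu_+)}{\sigma_3+\dots+\sigma_d}\,\Sigma\right)-o(K)I.\tag{3}$$

*(b) Suppose that one of the following holds:*

1. *$d=3$;*
2. *$\nu_+(\sigma_1+\dots+\sigma_d)<(1+(d-1)\nu_-)\sigma_d$;*
3. *$\nu_-=1$ and $\sum_i(1-\sigma_d/\sigma_i)<2$.*

*Then there is $\omega_0>1$, depending only on $(A,\Sigma,\nu_-,\nu_+)$ and infinite in the first case, such that $\omega<\omega_0$ implies, for some $\delta>0$,*
$$\sup_K\frac1K\sum_{k=1}^K\mathbb E\big[\operatorname{tr}H_k+(\det H_k)^{-\delta}\big]<\infty.\tag{4}$$

By Markov's inequality, (4) is a self-correcting property for the entire spectrum. For each $p\in(0,1)$ there is $L$ such that, for all $K$, the bounds $L^{-1}I\preceq M_k\preceq LI$ hold for an expected fraction at least $p$ of the first $K$ iterations.

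Part (a) shows that the number three in Theorem 5 cannot be increased. Take $A=I$, the pairs (P3), $\sigma_1=\sigma_2=\sigma_3=1$, and all other $\sigma_i$ small. Then $d-3$ eigenvalues of $H_k$ grow linearly, even if $\eta$ and $\theta$ in (2) are arbitrarily close to 1.

For isotropic sampling, call the problem

$$\begin{aligned}&\textit{supercritical}&&\text{if}\quad b-1>\textstyle\sum_{i\ge1}(\sigma_i/\sigma_d-1),&&\text{or if }b=1\text{ and }\textstyle\sum_i(1-\sigma_d/\sigma_i)<2;\\&\textit{subcritical}&&\text{if}\quad b+1<\textstyle\sum_{i\ge3}(\sigma_i/\sigma_d-1),&&\text{or if }b=1\text{ and }\textstyle\sum_i(1-\sigma_d/\sigma_i)>2.\end{aligned}$$

The supercritical conditions are cases 2 and 3 of Theorem 6(b). To describe the other regime, write $[x]_+:=\max\{x,0\}$. For $b>1$, define the levels $\tau_\pm>0$ by

$$\sum_{i\ge1}[\sigma_i-\tau_+]_+=(b-1)\tau_+,\qquad\sum_{i\ge3}[\sigma_i-\tau_-]_+=(b+1)\tau_-.$$

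The function $\sum_i[\sigma_i-\tau]_+-(b-1)\tau$ equals $\sigma_1+\sigma_2$ at $\tau_-$ and vanishes at $\tau_+$. Hence
$$0\le\tau_+-\tau_-\le\frac{\sigma_1+\sigma_2}{b-1}.$$
For $b=1$, let $\tau_-=\tau_+$ be the unique solution of $\sum_i[1-\tau/\sigma_i]_+=2$. A problem is subcritical exactly when $\sigma_d<\tau_-$.

**Theorem 7.** *Suppose that Assumptions 1–3 hold with isotropic sampling, and use normalized coordinates. Almost surely on the event $\{\omega_k\to1\}$, the off-diagonal entries of $H_K/K$ tend to zero and, for every $i$,*
$$\frac1b\Big[1-\frac{\sigma_i}{\tau_-}\Big]_+\le\liminf_{K\to\infty}\frac{(H_K)_{ii}}K\le\limsup_{K\to\infty}\frac{(H_K)_{ii}}K\le\frac1b\Big[1-\frac{\sigma_i}{\tau_+}\Big]_+.$$
*In particular, if $b=1$, then $H_K/K$ has an explicit deterministic limit.*

## 4. Consequences for the Iterates

### 4.1. Convergence and Failure

Consider
$$f(w)=\tfrac12(w-w_*)^TA(w-w_*),\qquad\alpha_k=\frac{a_k}{1+\|M_k\|_2},\qquad a_k=\frac a{k+k_0},\tag{5}$$
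where $a>0$ and $k_0\ge0$. The normalization prevents a large $M_k$ from causing a long step.

**Theorem 8.** *Consider (5) with the pairs (P1), (P2), or (P3).*

*(a) Let the problem be supercritical. With (G1), there is $\beta>0$ such that, from every starting point, $f(w_k)=\mathcal O(k^{-\beta})$ almost surely. If $a$ is sufficiently large, this holds for every $\beta<1$. With (G2), the same conclusions hold almost surely on the event that the iterates eventually remain in a certain fixed ball around $w_*$.*

*(b) Let the problem be subcritical, and fix any $a$, $k_0$, and $H_1$. For Lebesgue-almost every $w_1$, the following hold almost surely. With (G1), the iterates do not converge to $w_*$. With (G2), there is no $\beta>1/2$ for which $f(w_k)=\mathcal O(k^{-\beta})$.*

Since (P3) satisfies (2), those bounds and unbiased gradients do not together guarantee convergence.

### 4.2. Practical Considerations

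Suppose that $\Sigma=I$, that half of the eigenvalues of $A$ equal 1, and that the others equal $\kappa>1$. The transition then lies between
$$b=(d/2-2)(\kappa-1)-1\qquad\text{and}\qquad b=(d/2)(\kappa-1)+1.$$
By comparison, $\mathcal O(d)$ Gaussian samples approximate $A$ within a constant factor with high probability, regardless of $\kappa$. Full-memory BFGS can therefore fail with batches that would each give a good Newton model. If instead $\Sigma$ is proportional to $A$, as in a well-specified likelihood model, every batch size is supercritical.

The results have three main limitations.

- For $b>1$, the behavior between the two thresholds is not determined.
- For (G2), the positive result is local, and the negative result rules out a rate rather than convergence itself.
- Assumption 1 requires a fresh gradient after the matrix is formed. It does not cover the SC-BFGS algorithm of Curtis (2016) as stated, in which $g_{k+1}$ enters both $M_{k+1}$ and the next step.

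## 5. Conclusion

When gradient directions are Gaussian, BFGS updating discards curvature almost in proportion to the gradient noise. The classical bounds on the pairs then protect three dimensions. Protecting all of them requires a curvature batch whose size reflects the mismatch between the noise covariance and the Hessian. Below that size, the directions of least relative noise are lost at rates described by water-filling.

## A. Proofs

The symbols $C$ and $\iota$ denote large and small positive deterministic constants that may change from line to line. Constants in almost sure $\mathcal O(\cdot)$ statements may be random. Two standard facts are used.

**(F1)** If martingale differences $x_k$ satisfy $\sum_k\mathbb E\|x_k\|^2k^{-2\gamma}<\infty$ with $\gamma>0$, then $\sum_{k<K}x_k=o(K^\gamma)$ almost surely.

**(F2)** (Robbins & Siegmund, 1971.) Suppose that $x_k\ge0$ and $\mathbb E_k[x_{k+1}]\le(1+p_k)x_k+q_k$, where $p_k,q_k\ge0$ are deterministic and summable. Then $x_k$ converges almost surely, and $\mathbb P(\sup_kx_k>L)\le L^{-1}(x_1+\sum q_k)\prod(1+p_k)$.

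***Proof of Lemma 4.*** For $d\ge3$, the field $z/z^TMz$ has an integrable weak derivative. Gaussian integration by parts gives the identity with
$$W=2\Sigma M\,\mathbb E\big[zz^T/(z^TMz)^2\big].\tag{6}$$
Thus $\operatorname{tr}(\Sigma^{-1}W)=2c$. In coordinates where $\Sigma=I$ and $M$ is diagonal, the expectation in (6) is diagonal, so $W\succeq0$. The left side of the identity is positive semidefinite, so $W\preceq c\Sigma$. Hence $\Sigma^{-1/2}W\Sigma^{-1/2}/c$ has trace 2 and eigenvalues in $[0,1]$, which gives the last claim. □

***Proof of Theorem 5.*** Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $H_k$. Consider the following truncation of the Byrd–Nocedal function:
$$U_k:=\mu_1+\mu_2+\mu_3-\ln\det H_k.$$
Let $\zeta$ be the coordinate vector of $g_k/\|g_k\|_2$ in a corresponding orthonormal eigenbasis. By Assumption 1, the conditional law of $\pm\zeta$ has a density with respect to the uniform law that is bounded above and away from zero.

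Let $\Pi$ project onto the first three eigenvectors. The sum of the three smallest eigenvalues of $H_{k+1}$ is at most $\operatorname{tr}(\Pi H_{k+1})$. Moreover,
$$\operatorname{tr}(\Pi D_k)\ge\frac{\zeta_1^2+\zeta_3^2}{\sum_i\zeta_i^2/\mu_i}\ge\mu_1\zeta_1^2+\frac{\mu_1\zeta_3^2}{\zeta_1^2+\zeta_2^2+\mu_1/\mu_3}.$$
For the determinant, $\det H_{k+1}/\det H_k=s_k^Tv_k/s_k^TH_ks_k$, and
$$\frac{s_k^TH_ks_k}{\|s_k\|_2^2}\le\frac{\|g_k\|_2}{\|M_kg_k\|_2}\le\frac{\mu_1}{|\zeta_1|}.$$
Consequently $U_{k+1}-U_k\le\Xi-\Psi$, where
$$\begin{aligned}\Xi&:=\operatorname{tr}R_k+\big[\ln(\|s_k\|_2^2/s_k^Tv_k)\big]_++3\ln(1/|\zeta_1|)\ge0,\\\Psi&:=\mu_1\zeta_1^2-\ln(\mu_1\zeta_1^2)+\frac{\mu_1\zeta_3^2}{\zeta_1^2+\zeta_2^2+\mu_1/\mu_3}\ge0.\end{aligned}$$
By Assumption 2 and Hölder's inequality, $\Xi$ has a uniformly bounded conditional exponential moment. Let $m$ be a uniform bound on $\mathbb E_k[\Xi]$.

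Since $x-\ln x\to\infty$ as $x\to0$ or $x\to\infty$, there is $L_0$ such that $\mathbb E_k[\min\{\Psi,2m+4\}]\ge m+2$ whenever $\mu_1\notin[1/L_0,L_0]$. If $\mu_1\in[1/L_0,L_0]$ and $\mu_3>L$, then
$$\Psi\ge\frac{\zeta_3^2}{L_0(\zeta_1^2+\zeta_2^2+L_0/L)}.$$
Under the uniform law, $\zeta_3^2/(\zeta_1^2+\zeta_2^2)$ has infinite mean. By monotone convergence, one may therefore fix $L\ge\max\{L_0,2m+4\}$ so that $\mathbb E_k[\min\{\Psi,L\}]\ge m+2$ unless $1/L\le\mu_1\le\mu_3\le L$.

Outside this exceptional set, a second-order expansion gives
$$\mathbb E_k\big[e^{\delta(\Xi-\min\{\Psi,L\})}\big]\le1-2\delta+C\delta^2\le1-\delta$$
for a small fixed $\delta>0$. Inside it, $U_k\le C$. Thus $G_k:=e^{\delta U_k}$ satisfies
$$\mathbb E_k[G_{k+1}]\le(1-\delta)G_k+C,\tag{7}$$
and $\sup_k\mathbb E[G_k]<\infty$. Also, $\mathbb E[\operatorname{tr}H_k]\le Ck$ by (1). The Borel–Cantelli lemma now shows that $[U_k]_+$ and $[\ln\operatorname{tr}H_k]_+$ are $\mathcal O(\ln k)$. The theorem follows from
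$$\mu_1+\mu_2+\mu_3\le[U_k]_++d[\ln\operatorname{tr}H_k]_+.\qquad\square\tag{8}$$

For the remaining proofs, let $c_k$ and $W_k$ be given by Lemma 4 with $M=M_k$. Define
$$\Delta_k:=H_{k+1}-H_k,\qquad\Gamma_K:=\sum_{k<K}c_k,\qquad B_k:=1+\mu_3^{3/2}(\operatorname{tr}H_k)^{1/2}.$$
Symmetric matrices are given the inner product $\langle X,Y\rangle:=\operatorname{tr}(X\Sigma^{-1}Y)$, with norm $\|\cdot\|$.

**Lemma 9.** *Under Assumptions 1 and 2,*
$$\mathbb E_k[D_k]=c_k\Sigma-W_k-J_k,\qquad\|J_k\|\le C_\Sigma(\omega_k-1)c_k,\tag{9}$$
*where $C_\Sigma$ depends only on $\Sigma$. With $\hat s_k:=s_k/\|s_k\|_2$,*
$$\mathbb E_k\|\Delta_k\|^2+c_k^2+|\langle H_k,W_k\rangle|+|\langle H_k,\mathbb E_k[\hat s_k\hat s_k^T]\rangle|\le CB_k.\tag{10}$$
*Finally, $\sum_k\mathbb E[B_k]k^{-2\gamma}<\infty$ for every $\gamma>3/4$.*

*Proof.* Equation (9) follows from Lemma 4 and the density bounds.

Let $X:=\operatorname{tr}D_k$. Then $X\le\operatorname{tr}H_k$ and $X\le\mu_3/(\zeta_1^2+\zeta_2^2+\zeta_3^2)$. The conditional probability that $X>t$ is therefore at most $C(\mu_3/t)^{3/2}$. Integrating up to $\operatorname{tr}H_k$ gives $\mathbb E_k[X^2]\le CB_k$, and the same bound holds with $z$ in place of $g_k$. With Assumption 2, this bounds the first term in (10).

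The variable $z^T\Sigma^{-1}z\sim\chi_d^2$ is independent of the line of $z$, and its reciprocal has finite mean. With $X$ computed from $z$, it follows that $c_k=\mathbb E_k[X/\|z\|_2^2]\le C\mathbb E_k[X]$. Similarly, (6) gives
$$\langle H_k,W_k\rangle=2\mathbb E_k[X^2/\|z\|_2^2]\le C\mathbb E_k[X^2].$$
For the last term in (10), use $\|H_k\hat s_k\|_2=\|g_k\|_2/\|M_kg_k\|_2\le\operatorname{tr}D_k$.

By (7), (8), and $\mathbb E[\operatorname{tr}H_k]\le Ck$, one has $\mathbb E[\mu_3^3]\le C\ln^3(k+1)$. The Cauchy–Schwarz inequality then gives $\mathbb E[B_k]\le Ck^{1/2}\ln^{3/2}(k+1)$. □

By (F1) and Lemma 9, almost surely,
$$H_K=\sum_{k<K}\mathbb E_k[\Delta_k]+o(K).\tag{11}$$

***Proof of Theorem 6(a).*** In normalized coordinates, Assumption 3 and Lemma 4 give
$$\mathbb E_k[R_k]\succeq\nu_-I,\qquad\operatorname{tr}\mathbb E_k[R_k]\le1+(d-1)\nu_+,$$
$$\mathbb E_k[D_k]\preceq\omega c_k\Sigma,\qquad\operatorname{tr}\mathbb E_k[D_k]\ge c_k(\sigma_3+\dots+\sigma_d)/\omega.$$
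Taking traces in (11) and using $\operatorname{tr}H_K\ge0$,
$$\limsup_{K\to\infty}\frac{\Gamma_K}K\le\frac{\omega(1+(d-1)\nu_+)}{\sigma_3+\dots+\sigma_d}.\tag{12}$$
Also by (11), $H_K\succeq K\nu_-I-\omega\Gamma_K\Sigma-o(K)I$. This proves (3). □

***Proof of Theorem 6(b).*** In each case, a quadratic form $V$ will be found so that, in suitable coordinates and for large $C'$, the variable $\mathcal V_k:=V(H_k)+C'(1+G_k)$ satisfies
$$\begin{gathered}\iota(1+h_k^2+G_k)\le\mathcal V_k\le C(1+h_k^2+G_k),\\\mathbb E_k[\mathcal V_{k+1}]\le\mathcal V_k-\iota(h_k+G_k)+C,\end{gathered}\tag{13}$$
where $h_k:=\operatorname{tr}H_k$. Summing the second line proves (4), since $G_k\ge(\det H_k)^{-\delta}$.

*Case 1.* When $d=3$, one has $U_k\ge h_k/2$. Thus (7) gives (13) with $V=0$.

*Case 2.* Use normalized coordinates and set
$$V(H):=\|H\|^2-(1-\epsilon)\frac{(\operatorname{tr}H)^2}{\operatorname{tr}\Sigma}.$$
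Since $\operatorname{tr}H=\langle H,\Sigma\rangle$, the Cauchy–Schwarz inequality gives $V(H)\ge\epsilon(\operatorname{tr}H)^2/\operatorname{tr}\Sigma$. Choose $\epsilon\in(0,1)$ so that
$$\rho:=(1-\epsilon)\frac{1+(d-1)\nu_-}{\operatorname{tr}\Sigma}-\frac{\nu_+}{\sigma_d}>0.$$
Define $\ell(Y):=\langle H_k,Y\rangle-(1-\epsilon)h_k\operatorname{tr}Y/\operatorname{tr}\Sigma$. Then
$$V(H_{k+1})-V(H_k)\le2\ell(\Delta_k)+\|\Delta_k\|^2.$$

Write $\mathbb E_k[R_k]=S_k+N_k$, where $0\preceq N_k\preceq\nu_+I$ and $\operatorname{tr}N_k\ge(d-1)\nu_-$. One has $\langle H_k,N_k\rangle\le h_k\|\Sigma^{-1}N_k\|_2\le h_k\nu_+/\sigma_d$. With (10), this gives
$$\ell(\mathbb E_k[R_k])\le-\rho h_k+CB_k.$$
Next, $\ell(\Sigma)=\epsilon h_k$ and $\ell(W_k)\le CB_k$. By (9),
$$\ell(-\mathbb E_k[D_k])\le-\big(\epsilon-C'_\Sigma(\omega-1)\big)c_kh_k+CB_k,$$
where $C'_\Sigma$ depends only on $\Sigma$. For $\omega<\omega_0:=1+\epsilon/C'_\Sigma$, it follows that
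$$\mathbb E_k[V(H_{k+1})]\le V(H_k)-2\rho h_k+CB_k.\tag{14}$$
By Young's inequality and (8), the last term is at most $\rho h_k+C(1+G_k)$. Adding a large multiple of (7) gives (13).

*Case 3.* One may assume $d\ge4$. Use coordinates in which $\Sigma=I$, so that $\mathbb E_k[R_k]=A$ has eigenvalues $1/\sigma_i$. Define $V$ and $\ell$ as above, with $d-2$ in place of $\operatorname{tr}\Sigma$.

The hypothesis says that $\|A\|_2<\operatorname{tr}A/(d-2)$. Hence $\ell(A)\le-\rho h_k$ for some $\rho>0$ when $\epsilon$ is small. Since $\operatorname{tr}(c_kI-W_k)=(d-2)c_k$, one also has $\ell(W_k-c_kI)\le-\epsilon c_kh_k+CB_k$. Thus (14) holds as before.

For the lower bound in (13), let $t:=\mu_1+\mu_2+\mu_3$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}H_k^2\ge\frac{(h_k-t)^2}{d-3}\ge\frac{h_k^2}{d-2}-t^2.$$
So $V(H_k)\ge\epsilon h_k^2/(d-2)-t^2$, and (8) gives the required bound for large $C'$. □

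***Proof of Theorem 7.*** Let $\nu:=1/b$ and $P_k:=(1-\nu)S_k$. Then $P_k\succeq0$, $\operatorname{tr}P_k=1-\nu$, and
$$\mathbb E_k[\Delta_k]=\nu I-c_k\Sigma+P_k+W_k+J_k.$$

*Step 1: comparison with $d$ scalar queues.* Define diagonal matrices by $Z_1:=0$ and
$$Z_{k+1}:=[Z_k+\nu I-c_k\Sigma]_+=Z_k+\nu I-c_k\Sigma+L_k.$$
Here $L_k\succeq0$ is diagonal, $L_kZ_{k+1}=0$, and $\|L_k\|\le Cc_k$.

Let $Q_k:=H_k-Z_k$. Since $Z_k$ and $L_k$ commute with $\Sigma$,
$$\langle Z_k,P_k+W_k\rangle\ge0\qquad\text{and}\qquad\langle H_k,L_k\rangle\ge0.$$
By (10), $\langle H_k,P_k+W_k\rangle\le CB_k$ and $\langle Z_k,L_k\rangle=\langle Z_k-Z_{k+1},L_k\rangle\le CB_k$. Therefore $\langle Q_k,P_k+W_k-L_k\rangle\le CB_k$, and
$$\mathbb E_k\|Q_{k+1}\|^2\le\|Q_k\|^2+2\|Q_k\|\|J_k\|+CB_k.$$

Fix $\gamma\in(3/4,1)$ and let $\psi_k:=(\|Q_k\|^2+k^{2\gamma})^{1/2}$. Concavity of the square root gives
$$\mathbb E_k[\psi_{k+1}]\le\psi_k+\|J_k\|+C\big(B_kk^{-\gamma}+k^{\gamma-1}\big).$$
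The increments of $\psi_k$ have conditional variance at most $CB_k$. By (F1), Lemma 9, and Kronecker's lemma, almost surely,
$$\|H_K-Z_K\|\le\mathcal O(K^\gamma)+C\sum_{k<K}(\omega_k-1)c_k.\tag{15}$$
On the event $\{\omega_k\to1\}$, the right side is $o(K)$ by (12). Comparison with (11) yields
$$\sum_{k<K}(L_k-P_k-W_k)=o(K).\tag{16}$$
It remains to bound the entries of $Z_K$.

*Step 2: the lower bound.* Since $Z_K\succeq0$, one has $\sum_{k<K}(L_k)_{ii}\ge[\sigma_i\Gamma_K-\nu K]_+$. Let $c$ be a limit point of $\Gamma_K/K$. The trace of (16) and Lemma 4 give
$$\sum_i[c\sigma_i-\nu]_+\le1-\nu+c(\sigma_1+\sigma_2),$$
so $\sum_{i\ge3}[c\sigma_i-\nu]_+\le1+\nu$. For $b>1$, this means $c\le\nu/\tau_-$.

For $b=1$, one has $P_k=0$. Multiplying (16) by $\Sigma^{-1}$ before taking the trace gives $\sum_i[c-1/\sigma_i]_+\le2c$, and again $c\le\nu/\tau_-$. The lower bound now follows from $(Z_K)_{ii}\ge[\nu(K-1)-\sigma_i\Gamma_K]_+$.

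*Step 3: the upper bound.* The recursion for $Z_k$ implies
$$(Z_K)_{ii}=\max_{j\le K}\big\{\nu(K-j)-\sigma_i(\Gamma_K-\Gamma_j)\big\},\tag{17}$$
$$\sum_{k=j}^{l-1}(L_k)_{ii}\le\max_{j\le n\le l}\big\{\sigma_i(\Gamma_n-\Gamma_j)-\nu(n-j)\big\}.\tag{18}$$
By (12) and Helly's theorem, every sequence $K\to\infty$ has a subsequence along which $\Gamma_{\lceil Kt\rceil}/K$ converges for all $t\in(0,1]$ to a nondecreasing function $\phi(t)$. Since $\Gamma_k$ is monotone, the scaled maxima in (17) and (18) can be approximated on finite grids. Their upper limits are thus at most the corresponding suprema for $\phi$.

Let $t<1$ be a point at which $c:=\phi'(t)$ exists. For $b>1$, take the trace of (16) over the indices between $Kt$ and $K(t+h)$. Since $\operatorname{tr}W_k\ge0$, inequality (18) gives
$$(1-\nu)h\le\sum_i\sup_{0\le r\le h}\big\{\sigma_i(\phi(t+r)-\phi(t))-\nu r\big\}.$$
Dividing by $h$ and letting $h\downarrow0$ gives $1-\nu\le\sum_i[c\sigma_i-\nu]_+$. Hence $c\ge\nu/\tau_+$.

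For $b=1$, the same argument with weights $1/\sigma_i$ gives $2c\le\sum_i[c-1/\sigma_i]_+$. So either $c=0$ or $c\ge1/\tau_+$. By (17), $(Z_k)_{11}$ is the smallest diagonal entry of $Z_k$, and it is $o(k)$ by Theorem 5 and (15). Then (17) forces $c\ge1/\sigma_1$, which excludes $c=0$.

In both cases $\phi'\ge\nu/\tau_+$ almost everywhere. Since $\phi$ is nondecreasing, $\phi(1)-\phi(t)\ge(1-t)\nu/\tau_+$. Substitution in (17) gives the upper bound. □

***Proof of Theorem 8.*** Use normalized coordinates and write $e_k:=w_k-w_*$. Then $\alpha_k(1+\|M_k\|_2)$ lies between fixed positive multiples of $a_k$.

For (G2), Assumption 1 holds while $w_k$ stays in a ball around $w_*$, with $\omega$ close to 1 if the ball is small. The preceding almost sure results apply on the event that the iterates eventually remain in the ball. To see this, start at any fixed time, and replace $g_k$ by $z_k$ in the matrix recursion from the first subsequent exit.

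*(a)* Let $\chi_k$ be the indicator of $\{h_k+G_k\le L\}$, with $h_k$ and $G_k$ as in (13). This event confines $H_k$ to a compact set of positive definite matrices. For large $L$, (13) and concavity give
$$\mathbb E_k\big[\mathcal V_{k+1}^{1/2}\big]\le\mathcal V_k^{1/2}-\iota+C\chi_k.$$
Since $V$ is a quadratic form, (13) also gives
$$\big|\mathcal V_{k+1}^{1/2}-\mathcal V_k^{1/2}\big|\le C\big(\|\Delta_k\|+G_k^{1/2}+G_{k+1}^{1/2}\big).$$
By (F1), (7), and Lemma 9, it follows that $\liminf_KK^{-1}\sum_{k\le K}\chi_k\ge p$ almost surely, for some $p>0$ independent of $a$. Summation by parts then gives, uniformly in $i\le k$,
$$\sum_{j=i}^{k-1}a_j\chi_j\ge\tfrac12ap\ln(k/i)-\mathcal O(1).\tag{19}$$

Both estimators are unbiased and satisfy $\mathbb E_k\|g_k\|_2^2\le C(1+\|e_k\|_2^2)$. Hence, for some $m>0$ independent of $a$,
$$\mathbb E_k\|e_{k+1}\|_2^2\le(1-ma_k\chi_k+Ca_k^2)\|e_k\|_2^2+Ca_k^2.$$
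Fix $\beta\in(0,1)$ with $\beta\le map/2$. Define $\lambda_1:=1$ and
$$\lambda_{k+1}:=\min\{\lambda_k(1+ma_k\chi_k),(k+1)^\beta\}.$$
Since $\lambda_{k+1}$ is known before $g_k$ is drawn, (F2) shows that $\lambda_k\|e_k\|_2^2$ converges. Moreover,
$$\lambda_k=\min_{i\le k}\;i^\beta\prod_{j=i}^{k-1}(1+ma_j\chi_j),$$
so (19) gives $\inf_k\lambda_kk^{-\beta}>0$. This proves (a).

*(b)* Let $u$ be the last coordinate vector. Step 2 above gives $\liminf_k(Z_k)_{dd}/k>0$ when $\omega_k\to1$. Multiplying $H_ku=(Z_k)_{dd}u+Q_ku$ by $M_k$ shows that
$$\|Q_k\|=\mathcal O(k^\gamma)\quad\Longrightarrow\quad\alpha_k\|M_ku\|_2=\mathcal O(k^{\gamma-2}).\tag{20}$$

*The estimator (G1).* Here $\omega=1$, so (15) and (20) apply with some $\gamma<1$. The matrices depend only on $H_1$ and $\{z_k,\hat A_k\}$, and not on $w_1$. The difference $y_k$ between two runs with the same random inputs satisfies
$$y_{k+1}=\big(I-\alpha_kM_kz_kz_k^T\Sigma^{-1}\big)y_k.\tag{21}$$
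Each factor in (21) is almost surely invertible, and $\mathbb E_k\|y_{k+1}\|_2^2\le(1+Ca_k^2)\|y_k\|_2^2$.

Start (21) at time $j$ from $y_j=u$. By (F2), $\sup_{k\ge j}\|y_k\|_2\le L$ with probability at least $1-C/L^2$, uniformly in $j$. On that event,
$$\sup_{k\ge j}|u^Ty_k-1|\le CL\sum_{k\ge j}\alpha_k\|M_ku\|_2\|z_k\|_2^2.$$
By (20), the sum tends to zero almost surely as $j\to\infty$.

Let $j\to\infty$ and then $L\to\infty$. By invertibility, the vectors $y_1$ for which $y_k\to0$ almost surely form a proper subspace. The starting points from which $w_k\to w_*$ therefore almost surely lie in a proper affine subspace. Fubini's theorem gives the claim.

*The estimator (G2).* Fix a rational $\beta\in(1/2,1)$ and consider the event $\{\|e_k\|_2=\mathcal O(k^{-\beta/2})\}$. On this event $\omega_k-1=\mathcal O(k^{-\beta/2})$. By (12) and (15), implication (20) applies with any $\gamma\in(3/4,(1+\beta)/2)$. Since $e_k\to0$,
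$$u^Te_k=\sum_{j\ge k}\alpha_ju^TM_je_j+\sum_{j\ge k}\alpha_ju^TM_jz_j.$$
The first sum is $\mathcal O(k^{\gamma-1-\beta/2})=o(k^{-1/2})$. The martingale $\sum_jj^{1/2}\alpha_ju^TM_jz_j$ has summable conditional variances on the event, so it converges there. By summation by parts, the second sum is also $o(k^{-1/2})$. Thus $u^Te_k=o(k^{-1/2})$.

This accuracy is statistically impossible. Fix $w_1$ and draw $w_*$ from $N(0,I)$. The iterate $w_k$ is a function of the matrices $\hat A_j$ and the observations $w_j-g_j=w_*-z_j$ for $j<k$. Given these, $u^Tw_*$ is Gaussian with variance $(1+(k-1)/\sigma_d)^{-1}$. Hence
$$\mathbb P\big(|u^Te_k|\le\epsilon k^{-1/2}\big)\le C\epsilon\quad\text{for all }k\text{ and all }\epsilon>0.$$
By Fatou's lemma, $u^Te_k=o(k^{-1/2})$ has probability zero. The law of $\{e_k\}$ depends on $(w_1,w_*)$ only through their difference, so the claim holds for almost every $w_1$ when $w_*$ is fixed. □
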